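\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\eg}{e_{\mathcal G}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Ru}{\mathsf R}

\title{How Many Good Cycles Does an Edge Need?\\ Sharp Thresholds for Cycle-Edge Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cycle-based methods for group synchronization judge a measurement by the 3-cycles that contain it. Their guarantees require each edge to lie in good cycles, whose other two edges are uncorrupted. We determine how many good cycles are needed under uniform corruption. Let each edge use $m\to\infty$ cycles, of which $\mu$ are good on average. For every finite group, the threshold for message passing is $\mu=1/4$. Below it no local procedure beats a constant guess. Above it the estimation error tends to zero, although most edges may have no good cycle. An analogous result holds for compact groups with noise. We then find the thresholds of the cycle-edge message passing (CEMP) algorithm of Lerman and Shi, with sampled cycles and nondegenerate weights. Up to a common explicit factor, which is $1$ for $\mathbb Z_2$, they are $\pi/8$ for hard thresholding and $e/8$ for exponential reweighting. The best reweighting function is a hinge, with threshold $0.2759\ldots$ Previous guarantees for CEMP require $\mu$ to grow polynomially in the inverse of the inlier fraction.
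\end{abstract}

\section{Introduction}
In group synchronization one estimates group elements from measurements of their ratios, many of which may be wrong. Lerman and Shi \cite{LS} proposed to estimate first the corruption level of each measurement, and designed cycle-edge message passing (CEMP) for this task. It rests on one observation: if two edges of a 3-cycle are correct, then the inconsistency of the cycle equals the corruption level of the third edge. Their theory, and later work on cycle-based methods, accordingly supplies each edge with such good cycles.

However, an edge that has several good cycles hardly needs message passing, since for continuous groups without noise its most frequent inconsistency is already correct \cite{LS}. We therefore ask how few good cycles suffice when the edges exchange information. It turns out that a quarter of a good cycle per edge is the threshold, and that CEMP comes within an explicit constant of it.

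Section \ref{sec:formulation} states the problem and Section \ref{sec:short} explains the mechanism informally. Section \ref{sec:contribution} lists our contributions and Section \ref{sec:organization} outlines the remaining sections.

\subsection{Problem Formulation}\label{sec:formulation}
Let $\G$ be a nontrivial compact group with identity $\eg$, Haar probability measure $H$ and a bi-invariant metric $d_\G\le1$ that induces its topology. Write $|x|=d_\G(x,\eg)$. The nodes of a graph $G([n],E)$ carry unknown elements $g_i^*$, with ratios $g_{ij}^*=g_i^*g_j^{*-1}$. Independently for each edge we observe
\begin{equation}\label{eq:model}
g_{ij}=\begin{cases} g_{ij}^*g_{ij}^\epsilon, \quad g_{ij}^\epsilon\sim\N, &\text{with probability } q_g \text{ (a good edge)};\\
\tilde g_{ij}\sim H, &\text{with probability } 1-q_g,\end{cases}
\end{equation}
and $g_{ji}=g_{ij}^{-1}$. The noise law $\N$ is fixed and \emph{symmetric}, by which we mean invariant under conjugation and inversion. The noiseless case $\N=\delta_{\eg}$ is the uniform corruption of \cite{WS,LS}. The corruption levels and cycle inconsistencies are
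\[
s_{ij}^*=d_\G(g_{ij},g_{ij}^*)\quad\text{and}\quad d_{ij,k}=|g_{ij}g_{jk}g_{ki}|.
\]

As in the implementation of CEMP in \cite{MPLS}, each edge $ij$ draws a list $C_{ij}$ of $m$ common neighbors of $i$ and $j$, uniformly and with replacement. A cycle $k\in C_{ij}$ is \emph{good} if $ik$ and $jk$ are good. The expected number of good cycles of an edge is
\[
\mu=mq_g^2 .
\]
Unless stated otherwise, $\mu>0$ is fixed and $m\to\infty$.

Given reweighting functions $f_t\geq0$, CEMP starts from $w_{ij}(0)=1$ and computes
\begin{equation}\label{eq:cemp}
s_{ij}(t)=\frac{\sum_{k\in C_{ij}}w_{ik}(t)w_{jk}(t)\,d_{ij,k}}{\sum_{k\in C_{ij}}w_{ik}(t)w_{jk}(t)},\qquad w_{ij}(t+1)=f_t(s_{ij}(t)).
\end{equation}
If the denominator vanishes we set $s_{ij}(t)=\int|x|\,dH$. The two versions in \cite{LS} are CEMP-A, with $f_t(s)=\one_{\{s\le1/\beta_t\}}$, and CEMP-B, with $f_t(s)=e^{-\beta_ts}$. We do not require $\beta_t$ to increase.

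We compare CEMP with all procedures that pass messages along the same cycles. The depth-$0$ neighborhood of $ij$ is the edge itself. Its depth-$(t+1)$ neighborhood consists of $ij$ and the depth-$t$ neighborhoods of $ik$ and $jk$ for $k\in C_{ij}$. A \emph{$t$-round procedure} outputs at $ij$ an arbitrary function of the measurements in the depth-$t$ neighborhood.

\subsection{Short and Non-technical Description of the Results}\label{sec:short}
An edge has two sources of information: its own measurement, and $m$ paths of length two. Weak signal-to-noise ratios multiply along a path and add over parallel paths. After scaling by $m$, the signal-to-noise ratio should thus follow $x\mapsto\mu+x^2$. The orbit of this map is bounded exactly when $\mu\le1/4$, and otherwise it grows doubly exponentially.

CEMP never changes a measurement, so it is less clear that it can use this mechanism. It does so by favoring those corrupted measurements that happen to lie near the truth. Cycles formed by such edges eventually replace the missing good cycles. We show that this process follows another quadratic recursion, whose coefficients are two Gaussian integrals of the reweighting function.

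\subsection{Contribution of This Work}\label{sec:contribution}
\textbf{The threshold for message passing:} For finite groups without noise, we prove an all-or-nothing transition at $\mu=1/4$. We extend it to compact groups with noise. Above the threshold, $\log_2\log m+O(1)$ rounds are necessary and sufficient (Theorems \ref{thm:lower} and \ref{thm:upper}).

\noindent\textbf{The thresholds of CEMP:} Among schedules with nondegenerate weights, CEMP-A and CEMP-B have thresholds $\pi/(8\kappa^2)$ and $e/(8\kappa^2)$, where $\kappa$ is determined by the Fourier coefficients of the metric and the noise (Theorem \ref{thm:cemp}). Above them the error can be made arbitrarily small, even at a fixed noise level.

\noindent\textbf{The optimal reweighting function:} The best threshold over smooth nonnegative reweighting functions is $0.2759\ldots/\kappa^2$, and it is reached by smoothing a hinge. In our model this settles the choice of reweighting function, which was left open in \cite{LS}.

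\subsection{Organization of the Paper}\label{sec:organization}
Section \ref{sec:related} discusses earlier work. Section \ref{sec:prelim} reduces the problem to a tree of triangles. Section \ref{sec:general} treats general procedures and Section \ref{sec:cemp} treats CEMP. Section \ref{sec:conclusion} describes what remains open. The appendix proves a technical refinement of the central limit theorem.

\section{Related Works}\label{sec:related}
Section \ref{sec:rel1} reviews guarantees under uniform corruption and Section \ref{sec:rel2} credits the ideas that our analysis uses.

\subsection{Synchronization Under Uniform Corruption}\label{sec:rel1}
Earlier guarantees for CEMP assume an Erd\H{o}s--R\'enyi graph $G(n,p)$ and use all 3-cycles, so that $\mu\approx np^2q_g^2$. The sample complexities stated in \cite{LS} for CEMP-A are $p^{-2}q_g^{-4}$ for $\mathbb Z_2$ and $S_N$, and $p^{-2}q_g^{-8}$ for $SO(2)$ and $SO(3)$. Those for CEMP-B are larger. Li, Shi and Lerman \cite{LongSync} obtained $p^{-2-\epsilon}q_g^{-14/3}$ for exponential reweighting on $SO(3)$, and better exponents with longer cycles. The mode estimator of \cite{LS} and the global minimizer of the quadratic program of \cite{DESC} succeed for continuous groups without noise when $\mu\ge10\log n$.

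These works prove exact recovery at every edge. We measure the average error over edges, a weaker criterion that remains meaningful when $\mu$ is bounded. We know of no previous guarantee for CEMP with bounded $\mu$, and of no sharp threshold for it. Our lower bounds concern local procedures. They do not apply to global methods, such as the spectral method \cite{Singer}, which use all the measurements and can work for smaller $q_g$.

\subsection{Thresholds of Message Passing Algorithms}\label{sec:rel2}
Following the law of a message on a tree is the method of density evolution \cite{RU}. Its Gaussian counterpart is state evolution \cite{BM}, which was applied to node-based synchronization in \cite{PWBM}. The closest work in spirit is that of Deshpande and Montanari \cite{DM} on hidden cliques. They optimize a nonlinearity by the Cauchy--Schwarz inequality and prove a matching bound for local algorithms. The positive part of a Gaussian arises in a similar way in nonnegative principal component analysis \cite{MR}. Local algorithms for synchronization with side information are studied in \cite{EM}.

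For $\mathbb Z_2$, our lower bound is a direct use of the subadditivity of $\chi^2$-information \cite{EKPS,AB}. General groups require a different argument. Our tree of triangles is a hierarchical lattice, of the kind used for spin glasses in \cite{ONB}. The constant $1/4$ is the radius of convergence of the Catalan series, which also yields the threshold of the random triadic process \cite{KPS}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Reduction to a Tree of Triangles}
Let $\T_0$ be a single edge $ij$, called the root. To form $\T_{t+1}$, add $m$ nodes $k$ joined to $i$ and $j$, and grow a copy of $\T_t$ on each of the $2m$ new edges, using new nodes throughout.

\begin{proposition}\label{prop:tree}
If every edge of $G([n],E)$ lies in at least $N_{\min}$ triangles, then the depth-$t$ neighborhood of any given edge is $\T_t$ with probability at least $1-(2m)^{2t}/N_{\min}$.
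\end{proposition}
\begin{proof}
Reveal the sampled nodes one at a time and stop at the first repetition. There are fewer than $(2m)^t$ samples. Each repeats an earlier node with conditional probability at most $(2m)^t/N_{\min}$.
\end{proof}

We state the theorems for the root of the tree. By Proposition \ref{prop:tree}, their conclusions about probabilities and bounded errors hold at each edge of an arbitrary graph, up to an additive $(2m)^{2t}/N_{\min}$, where $t$ is the depth used. For our asymptotic recovery results, $N_{\min}\ge m^{C\log\log m}$ suffices. Corollary \ref{cor:er} treats sparse random graphs without sampling.

Set $\xi_{ij}=g_i^{*-1}g_{ij}g_j^*$. These variables are i.i.d.\ with law $H+q_g(\N-H)$. By bi-invariance,
\begin{equation}\label{eq:gauge}
s_{ij}^*=|\xi_{ij}|,\qquad d_{ij,k}=|\xi_{ij}\xi_{jk}\xi_{ki}|,\qquad |d_{ij,k}-s_{ij}^*|\le|\xi_{jk}|+|\xi_{ki}|.
\end{equation}

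\subsection{Notation}
We identify a function on $\G$ with the measure that has this density with respect to $H$. The total variation norm is $\|\cdot\|$ and the $L^2(H)$ norm is $\|\cdot\|_2$. The letter $\rho$ ranges over the nontrivial irreducible unitary representations, with dimensions $d_\rho$ and characters $\chi_\rho$.

If $u$ is a symmetric signed measure, then $\int\rho\,du=\hat u(\rho)I$ for a real number $\hat u(\rho)$. Convolution preserves symmetry and multiplies these coefficients. A symmetric $h\in L^2$ with mean zero satisfies $h=\sum_\rho d_\rho\hat h(\rho)\chi_\rho$ and $\|h\|_2^2=\sum_\rho d_\rho^2\hat h(\rho)^2$.

Let $z$ and $\sigma^2$ be the mean and variance of $|x|$ under $H$. Define
\[
D(x)=\frac{z-|x|}{\sigma},\qquad \kappa_\rho=\hat D(\rho),\qquad \nu_\rho=\hat\N(\rho),\qquad \nu=\sup_\rho|\nu_\rho|,\qquad \kappa=\max_\rho|\kappa_\rho\nu_\rho|.
\]
Since $\sum_\rho d_\rho^2\kappa_\rho^2=1$, every symmetric $u$ satisfies
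\begin{equation}\label{eq:smoothing}
\|D*u*u\|\le\|D*u*u\|_2\le\sup_\rho\hat u(\rho)^2 .
\end{equation}
Finally, $Z$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$. Constants never depend on $m$ or on the round $t$.

\section{Theory for General Message Passing}\label{sec:general}
Section \ref{sec:gen_main} states the results and Section \ref{sec:gen_proofs} proves them.

\subsection{Main Results}\label{sec:gen_main}
\begin{theorem}\label{thm:lower}
Assume that $\N$ has a square-integrable density, which is automatic if $\G$ is finite. Let the $g_v^*$ be i.i.d.\ with law $H$, and let $\Pi_t$ be the posterior density of $g_{ij}^*$ given all the measurements in $\T_t$.
\begin{enumerate}
\item[(a)] If $\mu\nu^2<1/4$, then $\sup_t\E\|\Pi_t-1\|=O(m^{-1/2})$.
\item[(b)] For every $\mu$ there is $C$ such that $\E\|\Pi_t-1\|\to0$ uniformly over $t\le\log_2\log m-C$.
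\item[(c)] Let $\G=\{\pm1\}$ and let $m$ be arbitrary. If $4mq_g^2\nu^2\le1$, then for all $t$ the posterior mean of $g_{ij}^*$ has second moment at most $2q_g^2\nu^2$.
\end{enumerate}
\end{theorem}

In cases (a) and (b), every $t$-round estimate $\hat s_{ij}$ therefore satisfies
\[
\E|\hat s_{ij}-s_{ij}^*|\ge\min_c\int\big||x|-c\big|\,dH-o(1).
\]
That is, it is no better than a constant.

A simple procedure attains this threshold. Fix $\rho$ such that $\theta=q_g\nu_\rho$ satisfies $0<|\theta|<1$, and set
\begin{align}
R_0&=\frac{\theta^2}{1-\theta^2},& R_{t+1}&=R_0+\frac{mR_t^2}{1+2R_t},\label{eq:R}\\
X_{ij}(0)&=\frac{\rho(g_{ij})}{\theta},& X_{ij}(t+1)&=\frac{R_0}{R_{t+1}}X_{ij}(0)+\Big(1-\frac{R_0}{R_{t+1}}\Big)\frac1m\sum_{k\in C_{ij}}X_{ik}(t)X_{kj}(t).\label{eq:X}
\end{align}

\begin{theorem}\label{thm:upper}
For any symmetric $\N$ and any $g_v^*$, we have $\E\|X_{ij}(t)-\rho(g_{ij}^*)\|_F^2=d_\rho/R_t$ on the tree. Moreover:
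\begin{enumerate}
\item[(a)] If $m\ge3$ is fixed and $4(m-1)q_g^2\nu_\rho^2\ge1$, then $R_t\to\infty$ as $t\to\infty$.
\item[(b)] If $\mu\nu_\rho^2>1/4$ and $m\to\infty$, then $R_t\ge m/3$ for all $t\ge\log_2\log m+O(1)$.
\end{enumerate}
\end{theorem}

Suppose that finitely many representations with $|\nu_\rho|=\nu$ have trivial common kernel. Their direct sum is a homeomorphism of $\G$ onto its image. Projecting the matrices \eqref{eq:X} onto this image then gives consistent estimates of $g_{ij}^*$, and hence of $s_{ij}^*$, whenever $\mu\nu^2>1/4$. The two theorems thus match for every finite group without noise, where $\nu=1$. They also match for $SO(2)$ and $SO(3)$ with heat kernel noise of any positive variance. For $\mathbb Z_2$ they are sharp for finite $m$ as well: recovery fails if $m\le1/(4\theta^2)$ and succeeds if $m\ge\max(3,1+1/(4\theta^2))$.

The probability that an edge has no good cycle tends to $e^{-\mu}$. Just above $\mu=1/4$, more than $77\%$ of the edges are of this kind.

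\begin{corollary}\label{cor:er}
Let the graph be $G(n,p)$ with $np^2\to m$, and let $C_{ij}$ contain all common neighbors of $i$ and $j$. Take first $n\to\infty$ and then $m\to\infty$, with a number of rounds that does not depend on $n$. Under the assumptions of Theorem \ref{thm:lower}, no procedure beats a constant if $\mu\nu^2<1/4$. Under the kernel condition above, some procedure is consistent if $\mu\nu^2>1/4$.
\end{corollary}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper} and Corollary \ref{cor:er}}\label{sec:gen_proofs}
\subsubsection{Proof of Theorem \ref{thm:lower}}
We track second moments of the Fourier coefficients of $\Pi_t$. The obstacle is the normalizing constant in Bayes' rule. We put the event that it is small into an exceptional set. This set does not grow, because a path can only be very informative if both of its edges are exceptional.

\emph{The posterior recursion.} Write $1+h_0$ for the density of $\N$. The law of the measurements in $\T_t$ given $(g_i^*,g_j^*)$ depends only on $g_{ij}^*$. Call the two subtrees grown on $ik$ and $kj$ a \emph{branch}. The ratios $g_{ik}^*$ and $g_{kj}^*$ are independent with law $H$. Hence the posterior density of $g_{ij}^*$ given one branch is $1+\ell_k=\Pi_k'*\Pi_k''$, where $\Pi'_k$ and $\Pi''_k$ are independent copies of $\Pi_t$. Equivalently, $1+\ell_k(g)$ is the density of the data of the branch given $g_{ij}^*=g$, with respect to their marginal law. Given $g_{ij}^*$, the branches and $g_{ij}$ are independent. Therefore
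\begin{equation}\label{eq:bayes}
\Pi_{t+1}=\frac{L}{\bar L},\qquad L(g)=\big(1+q_gh_0(g^{-1}g_{ij})\big)\prod_{k=1}^m(1+\ell_k(g)),\qquad \bar L=\int L\,dH .
\end{equation}

\emph{Exceptional events.} For any $a_v\in\G$, the maps $g_v^*\mapsto a_vg_v^*$ and $g_{uv}\mapsto a_ug_{uv}a_v^{-1}$ preserve the joint law and translate $\Pi_t$ on both sides. Call an event \emph{invariant} if it is determined by the measurements and preserved by all these maps. Such an event is independent of $g_{ij}^*$. We construct invariant events $\mathcal E_t$, starting from $\mathcal E_0=\emptyset$, and put $\delta_t=\Pr(\mathcal E_t)$. Let $\hat\Pi_t(\rho)=\int\Pi_t\rho\,dH$. By Schur's lemma,
\[
\E[\hat\Pi_t(\rho)\hat\Pi_t(\rho)^*;\mathcal E_t^c]=x_\rho(t)I,\qquad \E[\hat\Pi_t(\rho)\hat\Pi_t(\rho)^*;\mathcal E_t]=y_\rho(t)I,\qquad 0\le y_\rho(t)\le\delta_t .
\]
With $I_t=\sum_\rho d_\rho^2x_\rho(t)=\E[\|\Pi_t-1\|_2^2;\mathcal E_t^c]$, we have
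\begin{equation}\label{eq:tv}
\E\|\Pi_t-1\|\le\sqrt{I_t}+2\delta_t .
\end{equation}

A branch is \emph{exceptional} if $\mathcal E_t$ occurs in both of its subtrees. Let $Q$ be the law under which $g_{ij}\sim H$ and the branches are all independent, each branch having its marginal law conditioned on not being exceptional. Given that no branch is exceptional, the true law of the data is $\bar L\,dQ$. Invariance also gives $\E_Q\ell_k(g)=0$ and
\[
\E_Q\,\ell_k(g)\ell_k(\tilde g)=\Gamma(g\tilde g^{-1}),\qquad\Gamma=\sum_\rho d_\rho b_\rho\chi_\rho,
\]
where $b_\rho I=\E_Q\hat\ell_k(\rho)\hat\ell_k(\rho)^*$. Since $\hat\ell_k(\rho)=\hat\Pi'_k(\rho)\hat\Pi''_k(\rho)$,
\begin{equation}\label{eq:b}
b_\rho=\frac{(x_\rho(t)+y_\rho(t))^2-y_\rho(t)^2}{1-\delta_t^2}\le\frac{x_\rho(t)(x_\rho(t)+2\delta_t)}{1-\delta_t^2}.
\end{equation}

Set $\Gamma_0=q_g^2\sum_\rho d_\rho\nu_\rho^2\chi_\rho$ and $J=\Gamma_0(\eg)+m\Gamma(\eg)$, and suppose that $J\le1$. By \eqref{eq:bayes}, $\E_QL(g)L(\tilde g)$ is the value at $g\tilde g^{-1}$ of
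\begin{equation}\label{eq:kernel}
(1+\Gamma_0)(1+\Gamma)^m=1+\Gamma_0+m\Gamma+\Big(c_0+\sum_\rho d_\rho c_\rho\chi_\rho\Big).
\end{equation}
A product of characters is a sum of characters, so $c_0,c_\rho\ge0$. Evaluating at $\eg$ gives $c_0+\sum_\rho d_\rho^2c_\rho\le e^J-1-J\le J^2$. It follows that
\[
\E_Q\bar L=1,\qquad \operatorname{Var}_Q\bar L=c_0\le J^2,\qquad \E_Q\hat L(\rho)\hat L(\rho)^*=(q_g^2\nu_\rho^2+mb_\rho+c_\rho)I.
\]
Fix $0<\eps\le1/2$. Let $\mathcal E_{t+1}$ be the event that some branch is exceptional or that $\bar L<1-\eps$. It is invariant. Chebyshev's inequality, and the bound $\bar L/\bar L^2\le1/(1-\eps)$ outside $\mathcal E_{t+1}$, yield
\begin{equation}\label{eq:step}
\delta_{t+1}\le m\delta_t^2+\frac{J^2}{\eps^2},\qquad x_\rho(t+1)\le\frac{q_g^2\nu_\rho^2+mb_\rho+c_\rho}{1-\eps},\qquad I_{t+1}\le\frac{J+J^2}{1-\eps}.
\end{equation}

\emph{Part (a).} Since $\mu\nu^2<1/4$, we can choose $x_*$ slightly below $1/2$ and then $\eps$ so small that
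\[
\mu\nu^2+x_*^2<(1-\eps)x_*\quad\text{and}\quad x_*<(1-\eps)/2.
\]
Let $I_*=4\mu\|h_0\|_2^2+1$. We claim that for large $m$ and all $t$,
\[
\sup_\rho mx_\rho(t)\le x_*,\qquad mI_t\le I_*,\qquad\delta_t\le m^{-3/2}.
\]
This holds for $t=0$, since $x_\rho(0)=q_g^2\nu_\rho^2$. If it holds for $t$, then \eqref{eq:b} gives $mb_\rho\le(x_*+o(1))x_\rho(t)$, and so $mJ\le\mu\|h_0\|_2^2+x_*I_*+o(1)$. Now \eqref{eq:step} gives $\delta_{t+1}=O(m^{-2})$ and
\[
mx_\rho(t+1)\le\frac{\mu\nu^2+x_*^2+o(1)}{1-\eps}\le x_*,\qquad mI_{t+1}\le2\mu\|h_0\|_2^2+\frac{I_*}{2}+o(1)\le I_* .
\]
The $o(1)$ terms do not depend on $t$. The claim and \eqref{eq:tv} prove (a).

\emph{Part (b).} Take $\eps=1/2$ and write $Y_t=1+mI_t$. If $Y_t\le m^{1/10}$ and $\delta_t\le m^{-3/2}$, then $J\le CY_t^2/m$. Thus \eqref{eq:step} gives $\delta_{t+1}\le m^{-3/2}$ and $Y_{t+1}\le C'Y_t^2$. Hence $\log Y_t\le C''2^t$ for as long as this bound is at most $(\log m)/10$. Apply \eqref{eq:tv}.

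\emph{Part (c).} Let $x(t)$ be the second moment in question. For a single branch it is $x(t)^2$. Consider two conditionally independent observations whose posterior means have symmetric laws and magnitudes $a,b<1$. Given the magnitudes, the combined posterior mean has second moment
\[
\frac12\left[\frac{(a+b)^2}{1+ab}+\frac{(a-b)^2}{1-ab}\right]=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2.
\]
Thus $x(t+1)\le q_g^2\nu^2+mx(t)^2$, and $x(t)\le2q_g^2\nu^2$ by induction. \qed

\subsubsection{Proof of Theorem \ref{thm:upper}}
Put $\tilde X_{ij}=\rho(g_i^*)^{-1}X_{ij}\rho(g_j^*)$. These matrices obey \eqref{eq:X} with $\xi_{ij}$ in place of $g_{ij}$. We claim that, in either orientation,
\[
\E\tilde X_{ij}(t)=I\quad\text{and}\quad\E(\tilde X_{ij}(t)-I)(\tilde X_{ij}(t)-I)^*=I/R_t.
\]
This is immediate for $t=0$. A product of two independent matrices with these moments has mean $I$ and variance $((1+1/R_t)^2-1)I$. The average in \eqref{eq:X} thus has variance $(1+2R_t)I/(mR_t^2)$, and it is independent of $\tilde X_{ij}(0)$. The weights in \eqref{eq:X} are proportional to the inverse variances, which therefore add as in \eqref{eq:R}. This proves the claim, and taking traces gives the error formula.

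The sequence $R_t$ is increasing. A finite limit $R$ would satisfy
\[
(m-2)R^2+(2R_0-1)R+R_0=0.
\]
In (a) we have $R_0\ge1/(4m-5)$. The left side increases with $R_0$, and at $R_0=1/(4m-5)$ its discriminant is $4R_0^2-R_0<0$. Hence there is no finite limit.

In (b), $y_t=mR_t$ satisfies $y_{t+1}\ge\mu\nu_\rho^2+y_t^2/(1+2y_t/m)$. While $y_t\le6$, it increases by at least $\mu\nu_\rho^2-1/4-o(1)$ per round. Afterwards $y_{t+1}/3\ge(y_t/3)^2$ until $R_t\ge1$, which takes at most $\log_2\log m+O(1)$ rounds. One more round gives $R_{t+1}\ge m/3$. \qed

\subsubsection{Proof of Corollary \ref{cor:er}}
For fixed $t$ and $m$, the neighborhood converges in law to the tree in which each edge has Poisson$(m)$ branches. Indeed, for boundedly many explored nodes, an extra edge among them has probability $O(p)$ and a new node adjacent to three of them has probability $O(np^3)$. The numbers of new common neighbors of the explored edges are asymptotically independent Poisson variables.

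The proof of Theorem \ref{thm:lower} applies to this tree, with its shape included in the data. The probability of an exceptional branch is still at most $m\delta_t^2$. In \eqref{eq:kernel}, $(1+\Gamma)^m$ becomes $\exp(m(1-\delta_t^2)\Gamma)$, and \eqref{eq:step} follows as before.

For recovery, choose $\eps$ with $(1-\eps)\mu\nu^2>1/4$ and keep $\lceil(1-\eps)m\rceil$ branches at each edge. An edge lacks this many with probability $e^{-\Omega(m)}$, and only $m^{O(\log\log m)}$ edges are involved. Theorem \ref{thm:upper} applies to the resulting tree. \qed

\section{Theory for CEMP}\label{sec:cemp}
Section \ref{sec:cemp_main} states the thresholds. Section \ref{sec:cemp_prelim} derives a recursion for the law of the weights, and Section \ref{sec:cemp_proof} uses it to prove the theorem. Section \ref{sec:groups} evaluates the thresholds for common groups.

Throughout this section $\kappa>0$. For CEMP-A only, we also assume that $\G$ is finite or that $|x|$ has a bounded density on $\mathbb R$ when $x\sim H$. The noise need not have a density.

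\subsection{Main Result}\label{sec:cemp_main}
We drop the subscript $ij$ at the root. Let $\sigma_t^2=\E(s(t)-z)^2$ on the tree, and write
\[
f_t(s)=F_t\Big(\frac{z-s}{\sigma_t}\Big).
\]
We call $F_t$ a \emph{profile} and the sequence $(F_t)$, which may depend on $m$, a \emph{schedule}. We consider three rules:
\begin{align*}
&\text{Rule A (CEMP-A):}&&F(y)=\one_{\{y\ge c\}},\quad c\in[-\infty,\infty);\\
&\text{Rule B (CEMP-B):}&&F(y)=e^{by},\quad b\ge0;\\
&\text{Rule C:}&&F\ge0\text{ is any }C^4\text{ function.}
\end{align*}
A profile is \emph{$K$-regular} if $\E F(Z)\ge1/K$ and, for rules B and C, $|F^{(j)}(y)|\le Ke^{K|y|}$ for $0\le j\le4$. A schedule is $K$-regular if all its profiles are. For CEMP-A, regularity means that the cutoff lies at most a bounded number of standard deviations below $z$. For CEMP-B, it means that $\beta_t\sigma_t$ is bounded.

Let $\psi(y)=\E(y+Z)_+^2$, and let $y_0\approx0.840$ maximize $y/\psi(y)$ over $y>0$. Define
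\[
c_{\rm A}=\frac\pi8\approx0.3927,\qquad c_{\rm B}=\frac e8\approx0.3398,\qquad c_{\rm C}=\Big(\frac{y_0}{\psi(y_0)}\Big)^2\approx0.2759 .
\]
Let $\mathcal P$ be the finite set of $\rho$ with $|\kappa_\rho\nu_\rho|=\kappa$. For recovery we use the following condition, which Section \ref{sec:groups} verifies for common groups:
\begin{equation}\label{eq:H}
\kappa_\rho>0\text{ and }\nu_\rho>0\text{ for all }\rho\in\mathcal P,\qquad\text{and}\qquad\bigcap_{\rho\in\mathcal P}\ker\rho=\{\eg\}.
\end{equation}

\begin{theorem}\label{thm:cemp}
Let $\Ru\in\{{\rm A},{\rm B},{\rm C}\}$, fix $\mu$ and let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $\mu\kappa^2<c_\Ru$, then for every $K$ we have $\sigma_t=O(m^{-1/2})$ and
\[
\sup_{x\in\G,\;y\in\mathbb R}\Big|\Pr\Big(\frac{z-s(t)}{\sigma_t}\le y\;\Big|\;\xi=x\Big)-\Phi(y)\Big|\to0,
\]
uniformly over $K$-regular schedules of rule $\Ru$ and over $t\le\sqrt{\log m}$. For rule A this holds uniformly over all $t$.
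\item[(b)] If $\mu\kappa^2>c_\Ru$ and \eqref{eq:H} holds, then for every $\eps>0$ there are $K$, a $K$-regular schedule of rule $\Ru$ and $T\le\log_2\log m+O(1)$ such that $\E|s(T)-s^*|\le\eps$ for all large $m$.
\end{enumerate}
\end{theorem}

Below the threshold, the output is thus asymptotically independent of the corruption level, even after rescaling.

\begin{remark}
The schedules in (b) use a single profile in all but two rounds. CEMP-A keeps the edges with $s_{ij}(t)\le z$, which are about half of them. CEMP-B uses $\beta_t=1/(\sqrt2\,\sigma_t)$. Rule C uses a smoothing of the hinge
\[
f_t(s)=(z+y_0\sigma_t-s)_+,
\]
which discards about the worst fifth of the edges and weights the rest linearly.
\end{remark}

\subsection{Preliminary Results}\label{sec:cemp_prelim}
By \eqref{eq:gauge}, a round of CEMP on the tree takes the law of a pair $(\xi,w)$ and produces
\begin{equation}\label{eq:rec}
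s=\frac{\sum_{k=1}^mW_k|\xi\eta_k|}{\sum_{k=1}^mW_k},\qquad W_k=w_k'w_k'',\qquad\eta_k=\xi_k'\xi_k''.
\end{equation}
Here the $2m$ pairs $(\xi_k',w_k')$ and $(\xi_k'',w_k'')$ are i.i.d.\ with that law and independent of the root variable $\xi$. We write $\E_x$ and $\Pr_x$ for conditioning on the root variable being $x$.

Suppose that the law of $\xi$ given $w$ is symmetric. Then so is the law of $\eta_k$ given $W_k$. Consequently, the law of $s$ under $\Pr_x$ does not change when $x$ is conjugated or inverted. The symmetry therefore holds in every round.

We measure the dependence between $w$ and $\xi$ by the symmetric measures of total mass zero
\[
u^{(j)}=\sqrt m\;\frac{\E[w^j;\xi\in\cdot\,]-\E[w^j]\,H}{(\E w^2)^{j/2}},\qquad j=1,2,3 .
\]
Put $u=u^{(1)}$ and $U=\max(1,\|u^{(1)}\|,\|u^{(2)}\|,\|u^{(3)}\|)$. Note that $H*u^{(j)}=0$. Hence, if $w$ is scaled so that $\E w^2=1$, then for any bounded $h$,
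\begin{equation}\label{eq:moment}
\E[W_k^j\,h(x\eta_k)]=(\E w^j)^2\int h\,dH+\frac1m\,(h*u^{(j)}*u^{(j)})(x).
\end{equation}

Let $\Lambda=(\log m)^{0.9}$. Fix a smooth cutoff $0\le\vartheta\le1$, with derivatives bounded uniformly in $m$, that equals $1$ on $[-\Lambda,\Lambda]$ and vanishes outside $[-\Lambda-1,\Lambda+1]$. Call a pair \emph{$L$-tame} if it has the above symmetry and
\[
0\le w\le e^{L\Lambda},\qquad\E w\ge1/L,\qquad\E w^2\le L.
\]
For such a pair set
\[
\sigma_*=\frac{\sigma\,\E w^2}{\sqrt m\,(\E w)^2}\quad\text{and}\quad S=\frac{z-s}{\sigma_*}.
\]

The effect of $x$ on the law of $S$ has order $m^{-1/2}$ when $U$ is bounded. This is also the order of the error in the central limit theorem. The next lemma, proved in Appendix \ref{app}, separates the two.

\begin{lemma}\label{lem:clt}
Fix $K$ and $L$, and let $(\xi,w)$ be $L$-tame with $U\le m^{0.21}$. Then $\Pr_x(|S|>\Lambda)\le e^{-\Omega(\Lambda^2)}$. Suppose further that either
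\begin{enumerate}
\item[(i)] $\tilde F=F\vartheta^l$ with $l\in\{1,2,3\}$ and $|F^{(j)}(y)|\le Ke^{K|y|}$ for $0\le j\le4$, or
\item[(ii)] $\tilde F=F=\one_{\{y\ge c\}}$, $w\in\{0,1\}$, and $\G$ satisfies the assumption for CEMP-A.
\end{enumerate}
Then there is a number $c_F=\E F(Z)+O(m^{-1/15})$, independent of $x$, such that
\begin{equation}\label{eq:response}
\E_x\tilde F(S)=c_F+\frac{1}{\sqrt m}\Big(\E[ZF(Z)]\,(D*u*u)(x)+O(m^{-1/15}U^2)\Big).
\end{equation}
All bounds are uniform in $x$, $F$ and the pair.
\end{lemma}

For a profile $F$ define
\[
\alpha(F)=\frac{\E F(Z)}{\sqrt{\E F(Z)^2}}\quad\text{and}\quad\zeta(F)=\frac{\E[ZF(Z)]}{\sqrt{\E F(Z)^2}}.
\]
Both have absolute value at most $1$, and $\alpha$ is bounded below on $K$-regular profiles. Write $\alpha_t=\alpha(F_t)$ and $\zeta_t=\zeta(F_t)$.

For rules B and C, rare large weights can dominate the moments of $w$. We therefore analyze a \emph{truncated} process, which uses the same $f_t$ but multiplies each new weight by $\vartheta(S)$. For rule A we do not truncate. Let $u_t$ and $U_t$ refer to the pair $(\xi,w(t))$ in this process. In particular, $u_0=\sqrt\mu\,(\N-H)$.

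\begin{lemma}\label{lem:se}
Consider a $K$-regular schedule. Suppose that $U_0,\dots,U_t\le m^{0.21}$ and, for rules B and C, that $t\le\sqrt{\log m}$. Then $(\xi,w(t+1))$ is $L$-tame for a constant $L=L(K)$, and
\begin{gather}
\|u_{t+1}-\alpha_tu_0-\zeta_t\,D*u_t*u_t\|\le Cm^{-1/15}U_t^2,\label{eq:se}\\
U_{t+1}\le C\Big(1+\sup_\rho\hat u_t(\rho)^2+m^{-1/15}U_t^2\Big).\label{eq:U}
\end{gather}
The true and truncated values of $s(t+1)$ agree with $\Pr_x$-probability $1-m^{-\omega(1)}$. Finally, the conclusions of Theorem \ref{thm:cemp}(a) hold at round $t$.
\end{lemma}
\begin{proof}
We use induction on $t$. Since $|S|=O(\sqrt m)$, Lemma \ref{lem:clt} with $F(y)=y^2$ gives $\E S^2=1+O(m^{-1/15})$. The two values of $s(t)$ agree with probability $1-m^{-\omega(1)}$, so $\sigma_*/\sigma_t=1+O(m^{-1/15})$. Applying Lemma \ref{lem:clt} to bounded smooth functions gives the last assertion.

Let $F(y)=F_t(\sigma_*y/\sigma_t)$. Differentiating the Gaussian density with respect to its scale shows that $\alpha(F)$ and $\zeta(F)$ are within $O(m^{-1/15})$ of $\alpha_t$ and $\zeta_t$. Apply Lemma \ref{lem:clt} to $F^j$ for $j=1,2,3$. This gives $\E w(t+1)^j=\E F(Z)^j+O(m^{-1/15})$, and hence tameness with a constant that depends only on $K$. Next, multiply \eqref{eq:response} by the law $H+u_0/\sqrt m$ of $\xi$. Since $D*u_t*u_t$ has mean zero and is bounded by $CU_t^2$, we get
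\[
\sqrt m\,\big(\E[w(t+1)^j;\xi\in\cdot\,]-\E[w(t+1)^j]H\big)=\E[F(Z)^j]\,u_0+\E[ZF(Z)^j]\,D*u_t*u_t+O(m^{-1/15}U_t^2)
\]
in total variation. The case $j=1$ gives \eqref{eq:se}. The three cases and \eqref{eq:smoothing} give \eqref{eq:U}.

The two values of $s(t+1)$ agree unless $|S|>\Lambda$ at one of at most $2(2m)^{t+1}$ edges below the root. This has probability $\exp(O(\log^{1.5}m)-\Omega(\log^{1.8}m))=m^{-\omega(1)}$.
\end{proof}

In Fourier coefficients, \eqref{eq:se} decouples into scalar recursions of the form $v\mapsto\alpha a+\zeta v^2$. With a fixed profile and $a,\zeta>0$, the orbit diverges if $4a\alpha\zeta>1$. The next lemma finds the best fixed profile. It also provides a barrier which shows that varying the profile cannot help.

\begin{lemma}\label{lem:barrier}
Let $a_\Ru=\sqrt{c_\Ru}$.
\begin{enumerate}
\item[(a)] There is $v_\Ru\ge a_\Ru$ such that $\alpha(F)a_\Ru+|\zeta(F)|v_\Ru^2\le v_\Ru$ for all regular profiles $F$ of rule $\Ru$.
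\item[(b)] For each $a>a_\Ru$, rule $\Ru$ has a nondecreasing regular profile with $4a\,\alpha(F)\zeta(F)>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound $v_\Ru\ge a_\Ru$ follows from the inequality in (a) with $F=1$.

\emph{Rule A.} With $P=\Phi(-c)$ we have $\alpha=\sqrt P$ and $\zeta=\varphi(c)/\sqrt P$. The square $[-|c|,|c|]^2$ lies in the disk of radius $\sqrt2|c|$. Comparing their Gaussian measures gives $(1-2P)^2\le1-e^{-c^2}$, that is, $\varphi(c)^2\le2P(1-P)/\pi$. For $v_{\rm A}=\sqrt\pi/2$ we obtain
\[
\alpha a_{\rm A}+\zeta v_{\rm A}^2\le\sqrt{\pi/8}\,\big(\sqrt P+\sqrt{1-P}\big)\le v_{\rm A}.
\]
At $c=0$ we have $\alpha\zeta=1/\sqrt{2\pi}=1/(4a_{\rm A})$.

\emph{Rule B.} Here $\alpha=e^{-b^2/2}$ and $\zeta=be^{-b^2/2}$. For $v_{\rm B}=e^{1/4}/\sqrt2$,
\[
\alpha a_{\rm B}+\zeta v_{\rm B}^2=\frac{\sqrt e}{2}\Big(b+\frac1{\sqrt2}\Big)e^{-b^2/2}\le v_{\rm B},
\]
with the maximum attained at $b=1/\sqrt2$. At this point $\alpha\zeta=1/\sqrt{2e}=1/(4a_{\rm B})$.

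\emph{Rule C.} Let $v_{\rm C}^2=1/\psi(y_0)$, so that $a_{\rm C}=y_0v_{\rm C}^2$. Since $F\ge0$, the Cauchy--Schwarz inequality gives
\[
\alpha a_{\rm C}\pm\zeta v_{\rm C}^2=v_{\rm C}^2\,\frac{\E[F(Z)(y_0\pm Z)]}{\sqrt{\E F(Z)^2}}\le v_{\rm C}^2\sqrt{\psi(y_0)}=v_{\rm C}.
\]
For the hinge $F(y)=(y_0+y)_+$, the stationarity condition $\psi(y_0)=y_0\psi'(y_0)$ reads $\E F(Z)=\psi(y_0)/(2y_0)$. Hence $\E[ZF(Z)]=\psi(y_0)-y_0\E F(Z)=\psi(y_0)/2$, and $\alpha\zeta=1/(4a_{\rm C})$. The regular profiles $k^{-1}\log(1+e^{k(y_0+y)})$ converge uniformly to the hinge as $k\to\infty$, which proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:cemp}}\label{sec:cemp_proof}
Throughout the proof, $a=\kappa\sqrt\mu$.

\subsubsection{Failure Below the Threshold}
Let $\theta_\rho=\sqrt\mu\max(|\nu_\rho|,\kappa)$. Then $a\le\theta_\rho\le\sqrt\mu$, $|\hat u_0(\rho)|\le\theta_\rho$ and $|\kappa_\rho|\theta_\rho\le a$. Put $v_t=a\sup_\rho|\hat u_t(\rho)|/\theta_\rho$, so that $v_0\le a\le v_\Ru$. Taking Fourier coefficients in \eqref{eq:se} gives
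\[
v_{t+1}\le\alpha_ta+|\zeta_t|v_t^2+Cm^{-1/15}U_t^2 .
\]
Suppose that $v_t\le v_\Ru$ and that $U_0,\dots,U_t$ are at most a constant $U_*$. Lemma \ref{lem:barrier}(a) and \eqref{eq:U} yield
\[
v_{t+1}\le v_\Ru-\alpha_t(a_\Ru-a)+o(1)\quad\text{and}\quad U_{t+1}\le C(1+v_\Ru^2/\kappa^2)+o(1).
\]
Choose $U_*$ larger than both $U_0$ and $C(1+v_\Ru^2/\kappa^2)$. Since $\alpha_t$ is bounded below, both bounds propagate for large $m$. Lemma \ref{lem:se} then applies in every round under consideration, which proves (a).

\subsubsection{Recovery Above the Threshold}
\emph{Step 1: the schedule.} The signal is squared in each round. We need it to jump from the range of Lemma \ref{lem:se} to a range in which it dominates the fluctuations. We arrange this by slowing down one round.

Take $F$ from Lemma \ref{lem:barrier}(b), with coefficients $\alpha$ and $\zeta$. Join it to the constant profile $1$ by the path $F^\lambda$, $0\le\lambda\le1$, given for the three rules by
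\[
\one_{\{y\ge\log\lambda\}},\qquad e^{\lambda y/\sqrt2},\qquad 1-\lambda+\lambda F(y).
\]
These profiles are uniformly regular, and their coefficients are nonnegative and continuous in $\lambda$. For a schedule of such profiles define the polynomials
\[
r_0(y)=1,\qquad r_{t+1}(y)=\alpha_t+\zeta_t\,y\,r_t(y)^2,
\]
and write $r_t=r_t(a)$.

Start with $F_t=F$. Then $r_{t+1}-r_t\ge\alpha-1/(4a\zeta)>0$ and $a\zeta r_{t+1}\ge(a\zeta r_t)^2$. Hence there is a first $\tau\le\log_2\log m+O(1)$ with $\alpha+\zeta ar_\tau^2\ge m^{1/40}$. In round $\tau$ use $F^\lambda$, with $\lambda$ chosen by continuity so that $r_{\tau+1}=m^{1/40}$. Then use $F$ for four more rounds. With $t_1=\tau+5$ we have
\[
r_\tau<m^{1/40},\qquad r_{t_1-1}\asymp m^{1/5},\qquad r_{t_1}\asymp m^{2/5}.
\]

\emph{Step 2: the recursion without errors.} Let $\bar u_0=u_0$ and $\bar u_{t+1}=\alpha_tu_0+\zeta_tD*\bar u_t*\bar u_t$. By induction, the Fourier coefficient of $\bar u_t$ at $\rho$ is
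\[
\sqrt\mu\,\nu_\rho\;r_t(\sqrt\mu\,\kappa_\rho\nu_\rho).
\]
Its absolute value is at most $\sqrt\mu\,r_t$, so \eqref{eq:smoothing} gives $\|\bar u_t\|\le Cr_t$.

The coefficients of $r_t(y)$ are nonnegative and at most the Catalan numbers. For fixed $|y|<a$ and any $l$, it follows that $|r_t(y)|\le C_l+(|y|/a)^lr_t$. Therefore $r_{t_1}(y)/r_{t_1}\to0$. By \eqref{eq:H}, the Fourier coefficients of $(\bar u_{t_1}-\alpha u_0)/r_{t_1}$ converge to $\sqrt\mu\,\nu_\rho\one_{\{\rho\in\mathcal P\}}$. They are bounded by $\mu|\kappa_\rho|/a$, so the convergence also holds in $L^2$. Thus, in total variation,
\begin{equation}\label{eq:limit}
\frac{\bar u_{t_1}}{r_{t_1}}\to\sqrt\mu\sum_{\rho\in\mathcal P}d_\rho\nu_\rho\chi_\rho .
\end{equation}

\emph{Step 3: the errors.} Let $\Delta_t=\|u_t-\bar u_t\|/r_t$. We show by induction on $t\le t_1$ that
\[
\Delta_t\le1,\qquad U_t=O(r_t)\ \text{ for }t\ne\tau+1,\qquad U_{\tau+1}=O(m^{1/20}).
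\]
For $t<t_1$ these bounds imply $U_t\le m^{0.21}$ and $m^{-1/15}U_t^2=O(m^{-1/60}r_t^2)$. Also $\|u_t\|\le Cr_t$. Hence \eqref{eq:U} gives $U_{t+1}\le Cr_t^2$ for large $m$, with $C$ independent of the constant in the bound on $U_t$. This is the required bound on $U_{t+1}$, since $r_t^2=O(r_{t+1})$ for $t\neq\tau$ and $r_\tau^2<m^{1/20}$.

In every round we also have $m^{-1/15}U_t^2=O(m^{-1/60}r_{t+1})$. For $t=\tau$ this holds because the left side is $O(m^{-1/60})$. Using \eqref{eq:se}, the inequality $\zeta_tar_t^2\le r_{t+1}$ and
\[
\|D*u_t*u_t-D*\bar u_t*\bar u_t\|\le\|u_t-\bar u_t\|\,(\|u_t\|+\|\bar u_t\|),
\]
we obtain $\Delta_{t+1}\le C\Delta_t+Cm^{-1/60}$. Since $\Delta_0=0$ and $t_1=O(\log\log m)$, we conclude that $\Delta_t\le(\log m)^{O(1)}m^{-1/60}$. This closes the induction and shows that \eqref{eq:limit} also holds for $u_{t_1}$.

\emph{Step 4: the signal dominates.} Let $h$ be the function $\sum_{\rho\in\mathcal P}d_\rho\kappa_\rho\nu_\rho^2\chi_\rho$, scaled so that $\|h\|_2=1$. It is real and continuous. By \eqref{eq:H}, it attains its maximum only at $\eg$. By Step 3, $D*u_{t_1}*u_{t_1}/r_{t_1}^2$ converges uniformly to a positive multiple of $h$.

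The weights $w(t_1)$ are tame. Scale them so that $\E w^2=1$. By \eqref{eq:moment} and Hoeffding's inequality, with $\Pr_x$-probability $1-m^{-\omega(1)}$,
\[
\frac1m\sum_kW_kD(x\eta_k)=\frac{(D*u_{t_1}*u_{t_1})(x)}{m}+O(m^{-2/5}),\qquad\frac1m\sum_kW_k=(\E w)^2+O(m^{-2/5}).
\]
Since $r_{t_1}^2/m\asymp m^{-1/5}$, this gives $z-s(t_1)=\gamma_m(h(\xi)+o(1))$ for a deterministic $\gamma_m\asymp m^{-1/5}$. By Lemma \ref{lem:se}, the same holds for the true process. The law of $\xi$ tends to $H$ in total variation, so $\sigma_{t_1}=\gamma_m(1+o(1))$. Thus, with probability $1-m^{-\omega(1)}$ and a deterministic bound on the error,
\begin{equation}\label{eq:dominate}
\frac{z-s(t_1)}{\sigma_{t_1}}=h(\xi)+o(1).
\end{equation}

\emph{Step 5: the last round.} Let $T=t_1+1$. With probability $1-o(1)$, \eqref{eq:dominate} holds at all $2m$ edges of the cycles of the root. By \eqref{eq:gauge}, whenever the denominator is positive,
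\begin{equation}\label{eq:last}
|s(T)-s^*|\le\frac{\sum_kW_k(|\xi_k'|+|\xi_k''|)}{\sum_kW_k}.
\end{equation}
For rule A, take $F_{t_1}=\one_{\{y\ge c\}}$ with $\sup_{|x|\ge\eps/4}h(x)<c<h(\eg)$. Every retained edge then has $|\xi|<\eps/4$. Open sets have positive Haar measure, so some cycle is retained with probability $1-o(1)$. The error is then at most $\eps/2$.

For rules B and C, take $F_{t_1}(y)=e^{by}$ with $b$ fixed. By the law of large numbers, the right side of \eqref{eq:last} converges in probability to $2\int|x|e^{bh}\,dH/\int e^{bh}\,dH$. This is below $\eps/2$ for large $b$.

In all cases the last profile does not depend on $m$, so the schedule is regular. Since $|s(T)-s^*|\le1$, part (b) follows. \qed

\subsection{The Thresholds for Common Groups}\label{sec:groups}
We use the metrics of \cite{LS} and take $\N=\delta_{\eg}$.

\emph{$\mathbb Z_2$ and permutation synchronization.} For $S_N$, $|x|$ is the fraction of points moved by $x$. Then $D$ is the number of fixed points minus one, which is the character of the standard representation. Thus $\kappa=1/(N-1)$. The case $N=2$ is $\mathbb Z_2$.

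\emph{Angular synchronization.} Here $|x|$ is uniform on $[0,1]$ and $\sigma^2=1/12$. At frequency $l\ne0$ we have $\kappa_l=2/(\sigma\pi^2l^2)$ for odd $l$ and $\kappa_l=0$ for even $l$. Thus $\kappa^{-2}=\pi^4/48$.

\emph{Rotation synchronization.} Here $|x|=\omega/\pi$, where the rotation angle $\omega\in[0,\pi]$ has density $(1-\cos\omega)/\pi$. This gives $\sigma^2=1/12-4/\pi^4$. The character of dimension $2l+1$ satisfies $\chi_l(\omega)(1-\cos\omega)=\cos l\omega-\cos(l+1)\omega$. Hence $\sigma\pi^2(2l+1)\kappa_l$ equals $2/l^2$ for odd $l$ and $-2/(l+1)^2$ for even $l$. Thus $\kappa^{-2}=3\pi^4/16-9$.

In each case the leading coefficient is positive, belongs to a faithful representation and is separated from the other values. Condition \eqref{eq:H} therefore holds without noise and under sufficiently small noise. The assumption for CEMP-A holds as well. Table \ref{tab} lists the thresholds.

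\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\G$ & $\mathbb Z_2$ & $S_N$ & $SO(2)$ & $SO(3)$\\\hline
CEMP-A & $0.393$ & $0.393\,(N-1)^2$ & $0.797$ & $3.64$\\\hline
CEMP-B & $0.340$ & $0.340\,(N-1)^2$ & $0.690$ & $3.15$\\\hline
Rule C & $0.276$ & $0.276\,(N-1)^2$ & $0.560$ & $2.56$\\\hline
Best procedure & $1/4$ & $1/4$ & $\le1/4$ & $\le1/4$\\\hline
\end{tabular}
\caption{Critical expected number of good cycles per edge in the noiseless case. The first three rows refer to regular schedules.}\label{tab}
\end{table}

For example, on $SO(2)$ with $\mu=0.7$, about half of the edges have no good cycle, and yet the average error of CEMP-B can be made arbitrarily small. The larger entries of the table cannot be removed by a better metric, since $|\kappa_\rho|\le1/d_\rho$ for every metric. On $SO(3)$ this forces $\kappa^{-2}\ge9$, while the geodesic metric already gives $9.26$.

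\section{Conclusion}\label{sec:conclusion}
Under uniform corruption, a constant expected number of good cycles per edge suffices for estimating the corruption levels. We found this constant for general message passing and for both versions of CEMP with sampled cycles, and we identified the best reweighting function.

Several cases remain open. Theorem \ref{thm:cemp}(a) does not cover schedules that are not regular, nor more than $\sqrt{\log m}$ rounds of a smooth rule. There we only have the bound of Theorem \ref{thm:lower}, when it applies. That theorem in turn excludes continuous groups without noise, where exact coincidences carry additional information.

The upper bounds also do not cover the version of CEMP that uses all 3-cycles. In that version the weight of an edge influences its neighbors and returns to it two rounds later. The lower bound of Corollary \ref{cor:er} applies to it, but we do not know its threshold. It would also be interesting to weaken the condition $N_{\min}\ge m^{C\log\log m}$, which we use only to reduce the problem to a tree.

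\appendix
\section{Proof of Lemma \ref{lem:clt}}\label{app}
We write $\tO$ to hide factors $e^{O(\Lambda)}=m^{o(1)}$. Note that $U^2/\sqrt m\le m^{-0.08}$ and $0.08>1/15$. In both cases of the lemma we compare $\Pr_x$ with the law $\Pr_0$ under which each $x\eta_k$ is replaced by an independent Haar variable and the weights are unchanged. This law does not depend on $x$.

\subsection{The Tail Bound and Smooth Functions}
Scale $w$ so that $\E w^2=1$. When $B>0$ we have $S=A/B$, where
\[
A=\frac1{\sqrt m}\sum_kW_kD(x\eta_k),\qquad B=\frac{1}{m(\E w)^2}\sum_kW_k .
\]
By \eqref{eq:moment}, $A$ has mean $O(U^2/\sqrt m)$ and variance $1+O(U^2/m)$. Its summands are independent and $\tO(m^{-1/2})$. Bernstein's inequality gives $\Pr_x(|A|>\Lambda/2)\le e^{-\Omega(\Lambda^2)}$. Hoeffding's inequality gives $\Pr(|B-1|>1/2)\le\exp(-m^{1-o(1)})$. This proves the tail bound.

In case (i), let $\Psi(a,b)=\tilde F(a/b)\vartheta_1(b)$, where $\vartheta_1$ is a fixed smooth function that equals $1$ on $[1/2,3/2]$ and vanishes outside $[1/4,2]$. The derivatives of $\Psi$ up to order four are $\tO(1)$, and $\E_x\tilde F(S)=\E_x\Psi(A,B)+m^{-\omega(1)}$. Set $c_F=\E_0\Psi(A,B)$.

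We use Lindeberg's replacement method, changing the variables $x\eta_k$ to Haar variables one at a time. In step $k$, let $(A_k,B_k)$ be the sums without their $k$th terms. Expand $\Psi$ about $(A_k,B_k)$ to third order in the increments
\[
\frac{W_kD(\cdot)}{\sqrt m}\quad\text{and}\quad\frac{W_k}{m(\E w)^2},
\]
which are independent of $(A_k,B_k)$. The remainder is $\tO(m^{-2})$. Consider the monomial of degree $i$ in the first increment and degree $j$ in the second, with $i+j\le3$. By \eqref{eq:moment}, its expectations before and after the replacement differ by
\[
0\ \text{ if }i=0,\qquad m^{-3/2}(D*u*u)(x)\ \text{ if }(i,j)=(1,0),\qquad O(U^2/m^2)\ \text{ otherwise}.
\]
Summing over $k$ gives
\begin{equation}\label{eq:lind}
\E_x\Psi(A,B)-c_F=m^{-3/2}(D*u*u)(x)\sum_k\E\,\partial_a\Psi(A_k,B_k)+\tO(U^2/m).
\end{equation}

Each $A_k$ is a sum of independent terms of size $\tO(m^{-1/2})$, with mean $O(U^2/\sqrt m)$ and variance $1+O(U^2/m)$. Also $\E|B_k-1|=O(m^{-1/2})$. Replace $B_k$ by $1$, and then replace the terms of $A_k$ one at a time by Gaussians with the same means and variances. Since $\partial_a\Psi$ has three derivatives of size $\tO(1)$, we get
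\[
\E\,\partial_a\Psi(A_k,B_k)=\E\tilde F'(Z)+\tO(U^2/\sqrt m)=\E[ZF(Z)]+\tO(U^2/\sqrt m).
\]
The last equality uses Gaussian integration by parts and the fact that the cutoff changes the integral by $e^{-\Omega(\Lambda^2)}$. The same argument gives $c_F=\E F(Z)+\tO(m^{-1/2})$. Substituting into \eqref{eq:lind} leaves a total error of $\tO(U^4/m)$, which proves \eqref{eq:response}.

\subsection{Indicator Functions}
We use three classical results. The first two concern sums of $M$ i.i.d.\ bounded centered variables with identity covariance, divided by $\sqrt M$.
\begin{itemize}
\item In dimension one or two, the probability of any convex set is within $O(M^{-1/2})$ of its Gaussian value. The constant depends only on the bound on the variables \cite{Bentkus}.
\item In dimension one, if the variables have a fixed bounded density, then the density of the normalized sum is $\varphi+O(M^{-1/2})$ uniformly \cite[Chapter VII]{Petrov}.
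\item If two laws have characteristic functions $\phi_1,\phi_2$ and one of them has a density bounded by $C$, then for any $V>0$ their distribution functions differ by $O\big(\int_{-V}^V|\phi_1(t)-\phi_2(t)|\,|t|^{-1}dt+C/V\big)$. This is Esseen's inequality \cite[Chapter V]{Petrov}.
\end{itemize}

Let $P=\Pr(w=1)\ge1/L$. The number $M=\sum_kW_k$ is binomial with parameters $m$ and $P^2$. We may discard the exponentially unlikely event $M<mP^2/2$. Given $w=1$, the law of $\xi$ is $H+u/\sqrt{mP}$. Hence, given $M$, the retained variables $y_k=x\eta_k$ are i.i.d.\ with a law $H+\ell$ that satisfies
\[
\|\ell\|\le\delta:=\frac{U^2}{mP}\quad\text{and}\quad b:=\int D\,d\ell=\frac{(D*u*u)(x)}{mP}.
\]
Let $Y=M^{-1/2}\sum_kD(y_k)$ and $\lambda=\sqrt{M/(mP^2)}$. The event $S\ge c$ is the event $Y\ge c\lambda$. We claim that, given $M$ and uniformly in $y$,
\begin{equation}\label{eq:claim}
\Pr\nolimits_x(Y\ge y)-\Pr\nolimits_0(Y\ge y)=\sqrt M\,b\,\varphi(y)+O(m^{1/4}\delta+m\delta^2).
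\end{equation}

The claim implies \eqref{eq:response} with $c_F=\Pr_0(S\ge c)$. Indeed, $\sqrt M\,b=\lambda(D*u*u)(x)/\sqrt m$ and $\E|\lambda-1|=O(m^{-1/2})$. The functions $\lambda\varphi(c\lambda)$ and $\Phi(-c\lambda)$ are Lipschitz for $\lambda\ge1/\sqrt2$, uniformly in $c$. Averaging over $M$ thus gives the main term with coefficient $\varphi(c)=\E[ZF(Z)]$, and the first result above gives $c_F=\Phi(-c)+O(m^{-1/2})$. The error in \eqref{eq:claim} is $O(m^{-1/2}U^2m^{-0.08})$. It remains to prove the claim.

\emph{Finite groups.} The density of $\ell$ has mean zero and is $O(\delta)$. The likelihood ratio $\prod_k(1+\ell(y_k))$ differs from $1+\sum_k\ell(y_k)$ by a variable whose second moment under $\Pr_0$ is
\[
(1+\|\ell\|_2^2)^M-1-M\|\ell\|_2^2=O(m^2\delta^4).
\]
Write $\ell=bD+b'D'$, where $D'$ is a unit vector in $L^2(H)$ orthogonal to $1$ and $D$, and $b'=O(\delta)$. The second term is absent if $|\G|=2$. With $Y'=M^{-1/2}\sum_kD'(y_k)$, the left side of \eqref{eq:claim} equals
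\[
\sqrt M\,\E_0[bY+b'Y';\,Y\ge y]+O(m\delta^2).
\]
For $r>0$, the probabilities $\Pr_0(\pm Y>r,\,Y\ge y)$ and $\Pr_0(\pm Y'>r,\,Y\ge y)$ are within $O(\min(M^{-1/2},r^{-2}))$ of their Gaussian values. This follows from the first result above and Chebyshev's inequality. Integrating over $r$ gives
\[
\E_0[Y;Y\ge y]=\varphi(y)+O(M^{-1/4})\quad\text{and}\quad\E_0[Y';Y\ge y]=O(M^{-1/4}),
\]
which proves \eqref{eq:claim}.

\emph{Bounded density.} Let $\phi_0$ and $\phi_\ell$ be the characteristic functions of $D$ under $H$ and $H+\ell$. Since $D$ is bounded, both $\phi_\ell(t)-\phi_0(t)$ and $(e^{itb}-1)\phi_0(t)$ equal $itb+O(\delta t^2)$. Hence
\[
|\phi_\ell(t)-e^{itb}\phi_0(t)|\le C\delta t^2 .
\]
Since $D$ has a density under $H$, we have $|\phi_0(t)|\le e^{-c'\min(t^2,1)}$ for some $c'>0$. The last display and $|\phi_\ell-\phi_0|\le\delta$ give the same bound for $\phi_\ell$, after decreasing $c'$. Apply Esseen's inequality with $V=m^2$ to the sum under $\Pr_x$ and to the sum under $\Pr_0$ shifted by $Mb$. It yields
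\[
\big|\Pr\nolimits_x(Y\ge y)-\Pr\nolimits_0(Y\ge y-\sqrt M\,b)\big|\le C\int_0^{m^2}M\delta\,t\,e^{-c'(M-1)\min(t^2,1)}\,dt+\frac C{m^2}=O(\delta).
\]
By the second result above,
\[
\Pr\nolimits_0(Y\ge y-\sqrt M\,b)-\Pr\nolimits_0(Y\ge y)=\sqrt M\,b\,\varphi(y)+O(\delta+m\delta^2).
\]
This proves \eqref{eq:claim} and the lemma. \qed

\end{document}
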